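\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\set}[1]{\left\lbrace #1\right\rbrace}
\newcommand{\sprod}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\title{A Short Proof That Angular Separation Implies Stability in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
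Flinth proved that norm minimization recovers approximately structured signals from noisy measurements whenever the kernel of the measurement map keeps a fixed angle from the descent cones at the structured signals.

We give a short proof of this theorem. The reconstruction error is close to the kernel, by feasibility, and close to a descent cone, by optimality. If it were long, it would make a small angle with both, which the triangle inequality for angles forbids.

The argument also removes the condition number of the measurement map from the error bound. Its two constants are best possible for all separation angles below $\pi/4$.
\end{abstract}

\section{Introduction}

Compressed sensing asks how a signal $x_0$ can be found from fewer linear measurements $b=Ax_0$ than it has entries. When $x_0$ is known to be structured, a standard answer is to minimize a suitable norm $\norm{\cdot}_*$ over the solutions of $Ax=b$, for instance the $\ell_1$-norm for sparse vectors or the nuclear norm for matrices of low rank. This returns $x_0$, and only $x_0$, precisely when no non-zero vector of $\ker A$ is a descent direction of the norm at $x_0$ \cite[Proposition 2.1]{CRPW}.

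\subsection*{The Problem of Noise and Model Error}

In practice, the signal $\check{x}_0$ is only close to a structured one, and the data are $b=A\check{x}_0+n$ with $\norm{n}_2\le\epsilon$. One then solves
\begin{align}
  \min \norm{x}_* \text{ subject to } \norm{Ax-b}_2\le\epsilon. \tag{$\calP^\epsilon$}
\end{align}
Flinth's \emph{angular separation condition} ($ASC$) requires an angle of more than $\theta>0$ between kernel vectors and descent directions. The main theorem of \cite{Flinth}, Theorem 12 there, says that if this holds at every point of a set $\calC$, then every solution $x^*$ satisfies
\begin{align}\label{eq:goal}
  \norm{x^*-\check{x}_0}\le\kappa_1\epsilon+\kappa_2\dist_*(\check{x}_0,\cone(\calC)).
\end{align}
Both constants may depend on $\theta$ and on the norm. In addition, $\kappa_1$ may depend on the smallest non-zero singular value $\sigma_{\min}(A)$, and $\kappa_2$ on the condition number $\sigma_{\max}(A)/\sigma_{\min}(A)$.

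\subsection*{Related Work and Contributions}

For exactly structured signals, the error $x^*-\check{x}_0$ is itself a descent direction, and \eqref{eq:goal} follows from a lower bound for $A$ on the descent cone \cite[Proposition 2.2]{CRPW}. Angles between cones were used to control noise by Liu, Jin and Gu \cite{LJG} for sparse recovery, and by McCoy and Tropp \cite[Appendix A.2]{MT} for demixing.

For approximately structured signals, the usual approach is to return to the exact case by means of a surrogate signal. Flinth rescales a nearby structured vector and treats the discrepancy as additional noise. The closest other result we know is that of Traonmilin and Gribonval \cite[Theorem 3.2]{TG}. It assumes a restricted isometry property, and also measures the model error through $A$. Surrogates appear again in \cite[Section 6]{GKM} and \cite[Theorem IV.1]{ZS}, both for random measurements. A different line of work obtains error bounds from sharpness of the minimum \cite{DW,FNT}. To use it here, one would first have to derive a quantitative sharpness inequality from the $ASC$.

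Our proof makes no reduction to the exact case. It compares the direction of the actual error with the kernel and with the descent cone, and adds the two angles. This proves the whole of Flinth's theorem, with a constant $\kappa_2$ in which the singular values of $A$ no longer appear.

The ingredients are not new. The two inequalities \eqref{eq:two} below are the tube and cone constraints of Cand\`es, Romberg and Tao \cite{CRT}, written for a general norm. Absorbing an excess in norm by rescaling is an idea found in \cite{Flinth,TG}. Bounding a vector by its distances to two sets is an instance of linear regularity \cite{BB}. The triangle inequality for angles is classical, and is used in \cite{Flinth} for other purposes. Our contribution is the direct argument that results from combining them, together with examples showing that its constants are optimal. None of the proofs below relies on a cited result.

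\subsection*{Notation}

As in \cite{Flinth}, $\calH$ is a finite-dimensional real Hilbert space with norm $\norm{\cdot}$, and $\norm{\cdot}_*$ is a second norm on it. We fix $\gamma>0$ with $\norm{x}\le\gamma\norm{x}_*$ for all $x$. Distance with respect to $\norm{\cdot}_*$ is written $\dist_*$, and $\cone(\calC)=\set{\lambda x \mid \lambda>0,\ x\in\calC}$. The map $A:\calH\to\R^m$ is linear and non-zero, so that $\sigma_{\min}(A)$ is defined and
\begin{align*}
  \norm{Ax}_2\ge\sigma_{\min}(A)\norm{x}\quad\text{for } x\perp\ker A.
\end{align*}
The angle between non-zero vectors is $\angle(y,z)=\arccos\frac{\sprod{y,z}}{\norm{y}\norm{z}}$. A vector $x\in\R^d$ has entries $x(1),\dots,x(d)$, and $e_1$ is the first standard basis vector.

\section{A Geometrical Proof of Stability}

We first recall the hypothesis of the theorem.

\begin{defi}
The \emph{descent cone} of $\norm{\cdot}_*$ at $x_0$ is
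\begin{align*}
  \calD(x_0)=\set{y \mid \norm{x_0+\tau y}_*\le\norm{x_0}_* \text{ for some }\tau>0}.
\end{align*}
The map $A$ satisfies the \emph{$\theta$-$ASC$ at $x_0$} if $\angle(y,z)>\theta$ for all non-zero $y\in\calD(x_0)$ and all non-zero $z\in\ker A$.
\end{defi}

This is condition (4) of \cite{Flinth}, stated in terms of angles. It persists when $\theta$ is decreased, so we may assume $\theta\le\pi/2$. Since $\calD(\lambda x_0)=\calD(x_0)$ for $\lambda>0$, it holds on $\cone(\calC)$ as soon as it holds on $\calC$.

\begin{rem}\label{rem:angles}
We use two facts of Euclidean geometry, and recall why they hold.
\begin{enumerate}[(i)]
\item \emph{Angles obey $\angle(y,z)\le\angle(y,h)+\angle(h,z)$.} Take unit vectors and call the angles on the right $\alpha$ and $\beta$. We may assume $\alpha+\beta\le\pi$. Splitting $y$ and $z$ into their parts along and orthogonal to $h$ gives $\sprod{y,z}\ge\cos\alpha\cos\beta-\sin\alpha\sin\beta=\cos(\alpha+\beta)$.
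\item \emph{If $\norm{y-h}\le r<\norm{h}$, then $y\ne0$ and $\angle(y,h)\le\arcsin(r/\norm{h})$.} The angle is acute because $\sprod{y,h}>0$, and $\norm{h}\sin\angle(y,h)$ is the distance from $h$ to the line $\R y$, which is at most $r$.
\end{enumerate}
\end{rem}

Here is Flinth's theorem, with explicit constants.

\begin{theo}\label{theo:main}
Let $0<\theta\le\pi/2$, and let $A$ satisfy the $\theta$-$ASC$ at every point of a non-empty set $\calC\subseteq\calH$. Let $\check{x}_0\in\calH$ and $b=A\check{x}_0+n$ with $\norm{n}_2\le\epsilon$. Then every solution $x^*$ of $(\calP^\epsilon)$ satisfies \eqref{eq:goal} with
\begin{align*}
  \kappa_1=\frac{2}{\sigma_{\min}(A)\sin\theta},\qquad \kappa_2=\frac{2\gamma}{\sin\theta}.
\end{align*}
\end{theo}

\begin{proof}
Put $h=x^*-\check{x}_0$. Take any $x_0\in\cone(\calC)$ and let $\delta=\norm{\check{x}_0-x_0}_*$. Since $\check{x}_0$ is feasible and $x^*$ is a solution,
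\begin{align}\label{eq:two}
  \norm{Ah}_2\le2\epsilon,\qquad
  \norm{x_0+h}_*\le\norm{x^*}_*+\delta\le\norm{\check{x}_0}_*+\delta\le\norm{x_0}_*+2\delta.
\end{align}
By the first bound, $h$ is within $r=2\epsilon/\sigma_{\min}(A)$ of its orthogonal projection $z\in\ker A$. By the second, $h$ is within $s=2\gamma\delta$ of some $y\in\calD(x_0)$: if necessary, shrink $x_0+h$ towards the origin until its $\norm{\cdot}_*$-norm is $\norm{x_0}_*$, and call the resulting point $x_0+y$.

If $r+s<\norm{h}\sin\theta$, then by Remark \ref{rem:angles}, $y$ and $z$ are non-zero and
\begin{align}\label{eq:angles}
  \angle(y,z)\le\arcsin\frac{s}{\norm{h}}+\arcsin\frac{r}{\norm{h}}\le\arcsin\frac{r+s}{\norm{h}}<\theta,
\end{align}
where the middle step holds because $\arcsin$ is convex on $[0,1]$ and vanishes at $0$. This contradicts the $ASC$. Hence $\norm{h}\le(r+s)/\sin\theta$, and taking the infimum over $x_0$ gives \eqref{eq:goal}.
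\end{proof}

\subsection{The Argument Compared to the Surrogate Approach.}

The proof in \cite{Flinth} is also elementary, but it works with three errors: $x^*-\check{x}_0$, $x^*-x_0$ and $x^*-(1+\delta)x_0$. The kernel vector is attached to the second, the descent direction is the third, and the claim concerns the first. Keeping the single error $h$ removes the following steps.
\begin{enumerate}[(i)]
\item The model error is not mapped forward by $A$, added to the noise and pulled back. Only $h$ is ever measured, so $\sigma_{\max}(A)$ does not occur.
\item No bound on the length of a surrogate error is proved, and none has to be carried back to $\check{x}_0$. The line \eqref{eq:angles} replaces both the restricted singular value estimate and the chain of inequalities after it.
\item The point $x_0$ is neither chosen to be nearest nor normalized. The cases in which the distance is not attained, or $x_0=0$, need no extra care.
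\end{enumerate}
The first two steps have a cost in the result as well. Added up in the Hilbert norm, the estimates in \cite{Flinth} give the same $\kappa_1$ as above, but
\begin{align*}
  \kappa_2=\frac{\gamma}{\sin\theta}\left(1+\frac{\sigma_{\max}(A)}{\sigma_{\min}(A)}\right)+2\gamma,
\end{align*}
which always exceeds $2\gamma/\sin\theta$.\footnote{In \cite{Flinth}, $\gamma$ also satisfies $\norm{x}_*\le\gamma\norm{x}$, and the last display of the proof uses this to state the error in $\norm{\cdot}_*$. Theorem \ref{theo:main} gives such a bound after multiplication by $\gamma$. When comparing, note that two terms $\gamma^2\delta$ are printed as $\delta$ in that display.}

\section{How Far Does the Bound Reach?}

This section is not needed for the proof above. We first recover the consequence for polytope norms drawn in \cite{Flinth}, and then show that the constants are sharp.

\subsection{Exact Recovery Suffices for Polytope Norms.}

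The following is \cite[Corollary 15]{Flinth}, with constants that are uniform over the faces. A standard compactness argument takes the place of the appendix of that paper.

\begin{cor}
Suppose that the unit ball of $\norm{\cdot}_*$ is a polytope, and that each $x_0\in\calC$ is the unique minimizer of $\norm{x}_*$ subject to $Ax=Ax_0$. Then there is one $\theta>0$ for which the $\theta$-$ASC$ holds on all of $\calC$. In particular, \eqref{eq:goal} holds.
\end{cor}

\begin{proof}
Write $\norm{x}_*=\max_i\sprod{g_i,x}$ with finitely many $g_i$. Then $\calD(x_0)$ consists of the $y$ with $\sprod{g_i,y}\le0$ for all $i$ attaining the maximum at $x_0$. There are finitely many such cones, so their union $D$ over $x_0\in\calC$ is closed. Uniqueness of the minimizers gives $D\cap\ker A=\set{0}$. The continuous function $\angle(y,z)$ is thus positive on the compact set of pairs of unit vectors in $D\times\ker A$, and so it is bounded away from zero there.
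\end{proof}

\subsection{Can the Constants Be Improved?}

\begin{prop}
Among bounds \eqref{eq:goal} whose constants depend only on $\theta$, $\gamma$ and $\sigma_{\min}(A)$:
\begin{enumerate}[(1)]
\item $\kappa_1$ in Theorem \ref{theo:main} cannot be lowered for any $0<\theta<\pi/2$;
\item $\kappa_2$ in Theorem \ref{theo:main} cannot be lowered for any $0<\theta<\pi/4$.
\end{enumerate}
\end{prop}

\begin{proof}
Rescaling $(A,b,\epsilon)$, or the norm together with $\gamma^{-1}$, changes neither the solutions, nor the $ASC$, nor the bound of Theorem \ref{theo:main}. It therefore suffices to give examples with any convenient values of $\sigma_{\min}(A)$ and $\gamma$. In both, $\calC=\set{e_1}$ and $M$ is a large number.

$(1)$. Let $\theta<\varphi<\pi/2$. On $\R^2$, put
\begin{align*}
  \norm{x}_*=\abs{x(1)}+M\abs{x(2)},\qquad Ax=x(1)\sin\varphi+x(2)\cos\varphi,
\end{align*}
so that $\sigma_{\min}(A)=1$. A non-zero $y\in\calD(e_1)$ has $M\abs{y(2)}\le-y(1)$, and hence $\angle(y,-e_1)\le\arctan(1/M)$. A non-zero $z\in\ker A$ has $\angle(z,-e_1)\ge\varphi$. Thus the $\theta$-$ASC$ holds for large $M$.

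Take $\check{x}_0=e_1$ and $b=\epsilon=\frac12\sin\varphi$. There is no model error, and the solution is $x^*=0$. So $\norm{x^*-\check{x}_0}=1=2\epsilon/\sin\varphi$. Now let $\varphi\downarrow\theta$.

$(2)$. Let $\theta<\varphi<\pi/4$, $\delta=\frac12\sin\varphi$ and $\gamma=\sqrt{1+4/M^2}$. On $\R^3$, put $g_1=(1,0,0)$, $g_2=(1,-M,0)$, $g_3=(1,0,M)$ and
\begin{align*}
  \norm{x}_*=\max\set{\gamma^{-1}\norm{x},\ \abs{\sprod{g_1,x}},\ \abs{\sprod{g_2,x}},\ \abs{\sprod{g_3,x}}}.
\end{align*}
Let $A$ be any map whose kernel is spanned by $h=(2\delta,\cos\varphi,-2\delta/M)$.

Since $\sprod{g_i,e_1}=1=\norm{e_1}_*$, every non-zero $y\in\calD(e_1)$ has $\angle(g_i,y)\ge\pi/2$ for each $i$. As $M\to\infty$, we have $\angle(g_1,h)\to\pi/2-\varphi$ and $\angle(g_2,-h)\to\varphi$, and both limits are below $\pi/2-\theta$. By Remark \ref{rem:angles}(i), $\angle(y,\pm h)>\theta$ for all such $y$ once $M$ is large, which is the $\theta$-$ASC$.

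Take $\epsilon=0$ and
\begin{align*}
  \check{x}_0=(M-\delta,\,0,\,2\delta/M),\qquad x^*=\check{x}_0+h=(M+\delta,\,\cos\varphi,\,0).
\end{align*}
Evaluating the four terms of the norm gives $\norm{\check{x}_0-Me_1}_*=\delta$ and $\norm{x^*}_*=M+\delta$. Since $\sprod{g_3,h}=0$, every feasible $x$ has
\begin{align*}
  \norm{x}_*\ge\sprod{g_3,x}=\sprod{g_3,\check{x}_0}=M+\delta.
\end{align*}
Hence $x^*$ is a solution. Its error is $\norm{h}\ge1=2\delta/\sin\varphi$, while $\dist_*(\check{x}_0,\cone(\calC))\le\delta$. Let $M\to\infty$, so that $\gamma\to1$, and then let $\varphi\downarrow\theta$.
\end{proof}

\end{document}
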